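# Sharp Rounding Error Exponents for Locating the Eigenvalues of a Symmetric Toeplitz Matrix by Durbin's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many fast eigenvalue methods for a real symmetric Toeplitz matrix $T$ apply Durbin's algorithm to a nearly singular or indefinite matrix $T-\mu I$. A backward error theorem for this algorithm is proved which needs no definiteness and whose constants are polynomial in the dimension $n$. With unit roundoff $u$, and barring overflow and underflow, the computed eigenvalue count is correct for every shift $|\mu|\le 2\|T\|_2$ at distance at least $n^{O(1)}u^{\theta}\|T\|_2$ from the spectra of the leading principal submatrices. Here $\theta=1/3$ in ordinary arithmetic, $\theta=1/2$ with fused multiply-add, and $\theta=2/3$ if only the position of $\mu$ relative to the minimum eigenvalue is wanted. A randomized bisection encloses the eigenvalues to these accuracies without any gap assumption. The exponents $1/3$ and $1/2$ are best possible for the count under rounding to nearest, and $2/3$ is best possible in the standard model of rounding errors.

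**Keywords.** Toeplitz matrix, eigenvalue problem, Durbin's algorithm, backward error, inertia

## 1 Introduction

We determine how accurately Durbin's algorithm, run in floating point arithmetic, locates the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of a real symmetric Toeplitz matrix $T$. Interest in these eigenvalues, and in $\lambda_1$ above all, goes back to Pisarenko's method of frequency estimation [15].

Applied to $T-\mu I$, the algorithm yields in $O(n^2)$ operations the number of eigenvalues below $\mu$ and a multiple of $(T-\mu I)^{-1}e^1$. Cybenko and Van Loan [6] based a method for $\lambda_1$ on this fact. Trench [16] and Noor and Morgera [14] treated the whole spectrum, Melman [13] exploited the symmetry of the eigenvectors, and Mackens and Voss [12] obtained cubic convergence by projecting onto the span of the computed vectors. The fastest variant in [12] also uses indefinite Yule-Walker systems. Its authors point out that Durbin's algorithm is unstable for such systems, and that nevertheless no instability appeared in their tests.

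The available error analyses do not explain this observation. Cybenko's residual bound for positive definite matrices [5] contains the product $\prod(1+|k_j|)$ over the reflection coefficients, which can be exponentially large in $n$. Bojanczyk, Brent, de Hoog and Sweet [2] proved that the Bareiss algorithm is stable in the positive definite case, and found experimentally that Levinson's recursion can give much larger residuals. Bunch [3] discussed the instability in the indefinite case. The usual remedies change the algorithm, by stepping over ill-conditioned submatrices (Chan and Hansen [4]) or by transforming the matrix and pivoting (Gu [9]). For tridiagonal matrices the computed eigenvalue count is reliable to working accuracy (Kahan [10]). We know of no published result that determines the corresponding accuracy for Durbin's algorithm.

We show that the computed reflection coefficients are, up to rounding, the exact ones of a nearby symmetric Toeplitz matrix. Let $\|T\|_2$ and $|\mu|$ be bounded by constants, and let $d$ be the distance from $\mu$ to the eigenvalues of all leading principal submatrices of $T$. Up to factors polynomial in $n$, the results are those of Table 1. Each backward error bound holds under the condition in the same row.

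| situation | backward error | signs of the pivots are correct if | exponent is sharp for |
|---|---|---|---|
| any inertia, ordinary arithmetic | $u/d^{2}$ | $d\gtrsim u^{1/3}$ | rounding to nearest, $n=6$ |
| any inertia, fused multiply-add | $u/d$ | $d\gtrsim u^{1/2}$ | rounding to nearest, $n=3$ |
| positive definite, either arithmetic | $u/d^{1/2}$ | $d\gtrsim u^{2/3}$ | standard model, $n=O(\log(1/u))$ |

Tab. 1. Accuracy of Durbin's algorithm for $T-\mu I$

Thus, however many leading submatrices are ill-conditioned, the rounding errors are amplified by at most the square of the largest norm of their inverses, times a power of $n$. For every $T$, the shifts that give a wrong count form a set of measure at most $n^{O(1)}u^{1/3}$.

The idea of regarding computed recurrence coefficients as exact for a perturbed problem, and of comparing moments, comes from the analysis of the Lanczos process by Greenbaum [8] and Knizhnerman [11]. Our main tool is an exact commutator identity for Durbin's recursion, which holds without any positivity.

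Section 2 recalls the algorithm and bounds its local errors. Section 3 contains the backward error analysis, and Section 4 applies it to shifted matrices. Section 5 gives a bisection method with guaranteed enclosures. Section 6 proves that the exponents are sharp, and some concluding remarks follow.

## 2 Durbin's algorithm in floating point arithmetic

Let $T=(t_{|i-j|})\in\mathbb R^{(n,n)}$, $n\ge2$, and let $T_j$ be its leading principal submatrix of order $j$. We identify a vector $(p_0,\dots,p_j)^T$ with the polynomial $\sum p_iz^i$, and we write $\|p\|=\sum|p_i|$. The letter $C$ denotes absolute constants which may change from place to place.

Starting from $a_0=b_0=1$ and $E_0=t_0$, Durbin's algorithm computes for $j=1,\dots,n-1$

$$
\gamma_j=\sum_{i=0}^{j-1}a_{j-1,i}\,t_{j-i},\quad k_j=-\frac{\gamma_j}{E_{j-1}},\quad a_j=a_{j-1}+k_jz\,b_{j-1},\quad E_j=E_{j-1}(1-k_j^2). \tag{1}
$$

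Here $b_j(z)=z^ja_j(1/z)$, so that $b_j=zb_{j-1}+k_ja_{j-1}$. The coefficients $a_{j,0}=1$ and $a_{j,j}=k_j$ are simply assigned. As long as no division by zero occurs (cf. [7]),

$$
T_{j+1}a_j=E_je^1,\qquad T_{j+1}b_j=E_je^{j+1},\qquad E_j=\det T_{j+1}/\det T_j. \tag{2}
$$

If also $E_j\ne0$, block inversion gives

$$
T_{j+1}^{-1}=\begin{pmatrix}T_j^{-1}&0\\0&0\end{pmatrix}+\frac{b_jb_j^T}{E_j}. \tag{3}
$$

By Sylvester's law of inertia, the number of negative *pivots* $E_0,\dots,E_j$ equals the number of negative eigenvalues of $T_{j+1}$.

We use the standard model: each operation returns its exact result times $1+\epsilon$ with $|\epsilon|\le u$, and there is no overflow or underflow. We assume $nu\le1/100$. Inner products may be summed in any order. In *ordinary arithmetic* every operation in (1) is rounded. In *fused arithmetic* each of the expressions $a_{j-1,i}+k_ja_{j-1,j-i}$ and $1-k_j^2$ is rounded only once. Computed quantities carry a tilde. The model is invariant under scaling, and in Sections 2 and 3 we assume $|t_i|\le1$ for all $i$.

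Suppose that $\tilde E_0,\dots,\tilde E_m$ are nonzero, so that the steps $j\le m':=\min\{m+1,n-1\}$ can be carried out. In fused arithmetic put $\hat k_j=\tilde k_j$. In ordinary arithmetic the computed square of $\tilde k_j$ is $\tilde k_j^2(1+\epsilon)$, and we put $\hat k_j=\tilde k_j\sqrt{1+\epsilon}$.

Let $\hat a_j,\hat b_j,\hat E_j$ be generated from the $\hat k_j$ by the last two formulas of (1) in exact arithmetic, with $\hat E_0=\hat t_0=t_0$. Define $\hat t_1,\dots,\hat t_{m'}$ successively by

$$
\sum_{i=0}^{j-1}\hat a_{j-1,i}\,\hat t_{j-i}=-\hat k_j\hat E_{j-1}. \tag{4}
$$

Then the quantities with a hat are the exact output of (1) for the Toeplitz matrix $\hat T=(\hat t_{|i-j|})$. Our task is to bound $\hat T-T$.

With $L(p):=\sum p_it_i$, the local errors are

$$
\delta_l:=\tilde a_l-\tilde a_{l-1}-\hat k_lz\tilde b_{l-1},\qquad \eta_l:=L(z\tilde b_l)+\hat k_{l+1}\hat E_l .
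$$

Writing $\delta_l^*(z)=z^l\delta_l(1/z)$, we have $\tilde b_l=z\tilde b_{l-1}+\hat k_l\tilde a_{l-1}+\delta_l^*$. Put $\alpha_0=1$ and, for $l\ge1$,

$$
\alpha_l:=\begin{cases}\|\tilde a_l\|+|\tilde k_l|\,\|\tilde a_{l-1}\|&\text{in ordinary arithmetic,}\\ \|\tilde a_l\|&\text{in fused arithmetic.}\end{cases}
$$

**Lemma 1:** *Whenever these quantities are defined,*

$$
|\tilde E_l-\hat E_l|\le3nu|\hat E_l|,\qquad \|\delta_l\|\le2u\alpha_l,\qquad|\eta_l|\le4nu\alpha_l .
$$

*In particular $\tilde E_l$ and $\hat E_l$ have the same sign.*

**Proof:** By the choice of the $\hat k_j$, the pivot $\tilde E_l$ equals $\hat E_l$ times $2l$ factors $1+\epsilon$. This gives the first bound.

The final rounding of $\tilde a_{l,i}$ contributes at most $2u|\tilde a_{l,i}|$ to $\delta_{l,i}$. In ordinary arithmetic, the rounding of the product and the replacement of $\tilde k_l$ by $\hat k_l$ contribute at most $2u|\tilde k_l\tilde a_{l-1,l-i}|$ in addition. This gives the second bound.

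Finally, $-\hat k_{l+1}\hat E_l$ is the sum $L(z\tilde b_l)=\sum_i\tilde a_{l,i}t_{l+1-i}$ with each term multiplied by at most $3l+3\le 3n$ factors $(1+\epsilon)^{\pm1}$. This gives the third. ∎

The fused bounds can be had without special hardware. Let $\sigma=\pm1$ be the sign of $k_j$, and evaluate

$$
a_{j,i}=(a_{j-1,i}+\sigma a_{j-1,j-i})+(k_j-\sigma)a_{j-1,j-i},\qquad E_j=E_{j-1}(1-k_j)(1+k_j). \tag{5}
$$

Let $A$ be the norm of the exact update $\tilde a_{j-1}+\tilde k_jz\tilde b_{j-1}$. The triangle inequality gives $|\tilde k_j-\sigma|\,\|\tilde a_{j-1}\|\le A$. Hence the two summands in (5) have norms at most $2A$ and $A$, and $\|\delta_j\|\le6u\|\tilde a_j\|$ with $\hat k_j=\tilde k_j$. All upper bounds below for fused arithmetic therefore hold for (5) in ordinary arithmetic, with $3u$ in place of $u$.

## 3 Rounding errors as a Toeplitz perturbation

Following the errors $\delta_l$ through the recursion step by step leads to the product $\prod(1+|k_j|)$. We consider instead the linear map $U$ on the polynomials of degree at most $m$ that is defined by

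$$
U\hat b_l=\tilde b_l,\qquad l=0,\dots,m,
$$

and we show that it almost commutes with multiplication by $z$. Since $U1=1$, it must then be close to the identity.

Let $\langle p,q\rangle:=\sum p_iq_l\,\hat t_{|i-l|}$. This symmetric bilinear form may be indefinite. By (2), every $p$ of degree at most $l$ satisfies

$$
\langle p,\hat a_l\rangle=\hat E_l\,p_0,\qquad\langle p,\hat b_l\rangle=\hat E_l\,p_l. \tag{6}
$$

**Lemma 2:** *Let $\tilde E_0,\dots,\tilde E_m$ be nonzero. For every polynomial $q$ of degree less than $m$,*

$$
U(zq)-z\,Uq=\sum_{l=1}^m\frac{\langle zq,\hat b_l\rangle\,\delta_l^*-\langle zq,\hat a_l\rangle\,\delta_l}{\hat E_l}. \tag{7}
$$

*Moreover, for $0\le i<m'$,*

$$
\hat t_{i+1}-t_{i+1}=L\big(z(Uz^i-z^i)\big)-\sum_{l=0}^{i}\eta_l\frac{\langle z^i,\hat b_l\rangle}{\hat E_l}. \tag{8}
$$

**Proof:** Eliminating $zb_{l-1}$ from the recurrences for $a_l$ and $b_l$ gives

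$$
\hat a_l=(1-\hat k_l^2)\hat a_{l-1}+\hat k_l\hat b_l,\qquad
\tilde a_l=(1-\hat k_l^2)\tilde a_{l-1}+\hat k_l\tilde b_l+\delta_l-\hat k_l\delta_l^* .
$$

We apply $U$ to the first equation, subtract it from the second, divide by $\hat E_l$ and sum over $l$. The result is

$$
\tilde a_j-U\hat a_j=\hat E_j\sum_{l=1}^j\frac{\delta_l-\hat k_l\delta_l^*}{\hat E_l}. \tag{9}
$$

It suffices to check (7) for $q=\hat b_j$ with $j<m$. Then $zq=\hat b_{j+1}-\hat k_{j+1}\hat a_j$, and the left side of (7) equals

$$
\tilde b_{j+1}-\hat k_{j+1}U\hat a_j-z\tilde b_j=\delta_{j+1}^*+\hat k_{j+1}(\tilde a_j-U\hat a_j).
$$

On the right side we use (6). The terms with $l>j+1$ vanish, and the term with $l=j+1$ is $\delta_{j+1}^*$. For $1\le l\le j$ we have

$$
\langle zq,\hat a_l\rangle=-\hat k_{j+1}\hat E_j,\qquad\langle zq,\hat b_l\rangle=-\hat k_{j+1}\hat E_j\hat k_l .
$$

By (9) the two sides agree.

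Equation (4) says that $\langle z\hat b_l,1\rangle=-\hat k_{l+1}\hat E_l=L(z\,U\hat b_l)-\eta_l$. By (6) we have the expansion $z^i=\sum_{l\le i}\langle z^i,\hat b_l\rangle\hat b_l/\hat E_l$. Taking this linear combination of the preceding equations, and noting that $\langle z^{i+1},1\rangle=\hat t_{i+1}$, we obtain (8). ∎

Lemma 2 leads to error bounds that can be evaluated during the computation in $O(n^2)$ operations. Put

$$
\beta_m:=30nu\sum_{l=0}^m\alpha_l\Big(1+\frac{\|\tilde a_l\|}{|\tilde E_l|}\Big),\qquad
\beta_m^+:=10nu\sum_{l=0}^m\frac{\alpha_l}{\sqrt{\tilde E_l}},
$$

and $\beta_{-1}=\beta_{-1}^+=0$. The second quantity is used only when the pivots in it are positive.

**Theorem 3:** *Let $|t_i|\le1$ for all $i$, and let $\tilde E_0,\dots,\tilde E_m$ be nonzero. If $\beta_m\le1/2$, then*

$$
|\hat t_i-t_i|\le\beta_m\quad(i\le m'),\qquad\|\tilde a_l-\hat a_l\|\le\beta_m\|\hat a_l\|\quad(l\le m). \tag{10}
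$$

*If $\tilde E_0,\dots,\tilde E_m$ are positive, then (10) holds with $\beta_m^+$ in place of $\beta_m$, whatever its size.*

**Proof:** Let $c_l$ be the largest of the numbers $|\langle z^i,\hat a_l\rangle|$ and $|\langle z^i,\hat b_l\rangle|$, $0\le i\le m$, and put

$$
\xi_m:=8nu\sum_{l=0}^m\frac{\alpha_lc_l}{|\hat E_l|}.
$$

Since $U1=1$,

$$
Uz^i-z^i=\sum_{j=1}^iz^{i-j}\big(Uz^j-z\,Uz^{j-1}\big).
$$

By (7) and Lemma 1 this polynomial has norm at most $\xi_m/2$. Hence $\|Up-p\|\le\xi_m\|p\|/2$ for all $p$. Taking $p=\hat b_l$, and using (8) and Lemma 1, we see that (10) always holds with $\xi_m$ in place of $\beta_m$.

We prove by induction that $\xi_m\le\beta_m$ if $\beta_{m-1}\le1/2$. The induction hypothesis gives $|\hat t_i|\le3/2$ for $i\le m$ and $\|\hat a_l\|\le2\|\tilde a_l\|$ for $l<m$. Thus $c_l\le3\|\tilde a_l\|$ for $l<m$, while $c_m=|\hat E_m|$ by (6). Therefore

$$
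\xi_m\le\beta_{m-1}+8nu\alpha_m\le\beta_m. \tag{11}
$$

If the pivots are positive, then $\hat T_{m+1}$ is positive definite. The Cauchy-Schwarz inequality gives $c_l\le(t_0\hat E_l)^{1/2}\le\hat E_l^{1/2}$, and hence $\xi_m\le\beta_m^+$. Using $c_m=\hat E_m$, we also obtain the first inequality of (11) with $\beta^+_{m-1}$ in place of $\beta_{m-1}$. ∎

Next we bound $\beta_m$ and $\beta_m^+$ in terms of the data alone.

**Theorem 4:** *There is an absolute constant $C_0\ge1$ with the following property. Let $|t_i|\le1$ for all $i$, let $0<d\le1$, and suppose that none of $T_1,\dots,T_{m+1}$ has an eigenvalue in $(-d,d)$. Consider one of the cases*

*(i) ordinary arithmetic, $\nu=2$ and $\beta=\beta_m$;*

*(ii) fused arithmetic, $\nu=1$ and $\beta=\beta_m$;*

*(iii) either arithmetic, $T_{m+1}$ positive definite, $\nu=1/2$ and $\beta=\beta_m^+$.*

*If $2C_0n^5u\le d^{1+\nu}$, then $\tilde E_0,\dots,\tilde E_m$ have the signs of the exact pivots, and*

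$$
\beta\le C_0n^4u\,d^{-\nu}\le\frac d{2n}.
$$

**Proof:** We use induction on $m$. The constants $C$ in this proof do not depend on $C_0$.

By the induction hypothesis and Theorem 3, we have $|\hat t_i-t_i|\le d/(2n)$ for $i\le m$ and $\|\tilde a_l\|\le2\|\hat a_l\|$ for $l<m$. For $m=0$ these statements are trivial. Hence $\|\hat T_j-T_j\|_2\le d/2$ for $j\le m+1$. So $\hat T_j$ has the inertia of $T_j$, which proves the assertion on the signs, and $\|\hat T_j^{-1}\|_2\le2/d$.

For $l\le m$, equations (2) and (3) now yield

$$
\frac23\le\frac{\|\hat a_l\|}{|\hat E_l|}\le\frac{2\sqrt n}{d},\qquad\frac{\|\hat a_l\|^2}{|\hat E_l|}\le\frac{4n}d,\qquad\text{and hence}\quad\|\hat a_l\|\le\frac{6n}d. \tag{12}
$$

The exact recurrence gives $|\hat k_l|\,\|\hat a_{l-1}\|\le\|\hat a_l\|+\|\hat a_{l-1}\|$. Thus for $1\le l\le m$

$$
\alpha_l\le C(1+|\hat k_l|)\|\tilde a_{l-1}\|\le C(\|\hat a_l\|+\|\hat a_{l-1}\|)\le Cn/d. \tag{13}
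$$

By the first inequality of (11), $\xi_m\le1/2+Cn^2u/d\le1$ if $C_0$ is large enough. Therefore $\|\tilde a_l\|\le2\|\hat a_l\|$ holds for $l=m$ as well.

By (12), the $l$th term of the sum in $\beta_m$ is at most $C\alpha_l\|\hat a_l\|/|\hat E_l|$. In case (i) this is at most $Cn^{3/2}d^{-2}$, by (12) and (13). In case (ii) we have $\alpha_l\le2\|\hat a_l\|$, and the term is at most $Cn/d$.

In case (iii) we have $|\hat k_l|<1$ for $l\le m$. The identity

$$
|\hat a_l|^2-|\hat b_l|^2=(1-\hat k_l^2)\big(|\hat a_{l-1}|^2-|z\hat b_{l-1}|^2\big)
$$

and the recurrence show inductively that $|\hat b_l(z)|\le|\hat a_l(z)|\ne0$ for $|z|\le1$. Hence

$$
\frac{\hat a_{l-1}}{\hat a_l}=\frac1{1+\hat k_lz\hat b_{l-1}/\hat a_{l-1}}
$$

is analytic in the unit disc, has positive real part there, and equals 1 at the origin. By Carathéodory's lemma its Taylor coefficients have modulus at most 2. It follows that $\|\hat a_{l-1}\|\le2n\|\hat a_l\|$. By (13) and (12), the $l$th term of the sum in $\beta_m^+$ is therefore at most

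$$
Cn\|\hat a_l\|\hat E_l^{-1/2}\le Cn^{3/2}d^{-1/2}.
$$

In all three cases $\beta\le Cn^{7/2}u\,d^{-\nu}$. A sufficiently large $C_0$ completes the induction. ∎

## 4 Counting eigenvalues in floating point arithmetic

In this section and the next, $T$ is any real symmetric Toeplitz matrix, scaled so that $\|T\|_2\le1/4$. We apply the algorithm to $T-\mu I$ with $|\mu|\le1/2$, and the subtraction $t_0-\mu$ is rounded as well.

Let $d(\mu)$ be the distance from $\mu$ to the eigenvalues of $T_1,\dots,T_n$, and let $d_1(\mu)$ be its distance to their $n$ minimum eigenvalues. Put

$$
\Delta_\nu:=2\,(2C_0n^5u)^{1/(1+\nu)} .
$$

For fixed $n$, the numbers $\Delta_2$, $\Delta_1$ and $\Delta_{1/2}$ are of order $u^{1/3}$, $u^{1/2}$ and $u^{2/3}$, respectively.

**Theorem 5:** *Let $\|T\|_2\le1/4$ and $|\mu|\le1/2$.*

*(i) Let $\nu=2$ in ordinary and $\nu=1$ in fused arithmetic. If $d(\mu)\ge\Delta_\nu$, then no computed pivot vanishes, and the number of negative ones is the number of eigenvalues of $T$ below $\mu$. The computed vector $q=\tilde a_{n-1}$ satisfies*

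$$
\|(T-\mu I)q-\tilde E_{n-1}e^1\|_2\le Cn^5u\,d(\mu)^{-\nu}\|q\|_2. \tag{14}
$$

*(ii) If $d_1(\mu)\ge\Delta_{1/2}$, then in either arithmetic the computed pivots have the correct signs up to and including the first negative one, if there is one. If in addition $\mu<\lambda_1$, then (14) holds with $\nu=1/2$.*

*The excluded shifts have measure at most $n(n+1)\Delta_\nu$ in (i) and at most $2n\Delta_{1/2}$ in (ii).*

**Proof:** (i) The input of the recursion is $T-\mu'I$ with $|\mu'-\mu|\le u\le d(\mu)/2$. Its entries have modulus at most 1, and its exact pivots have the same signs as those of $T-\mu I$. Theorem 4 with $m=n-1$ and $d=d(\mu)/2$ proves the first assertion.

The residual in (14) equals

$$
(T-\mu I-\hat T)\hat a_{n-1}+(T-\mu I)(q-\hat a_{n-1})+(\hat E_{n-1}-\tilde E_{n-1})e^1 .
$$

By Lemma 1, (10), (12) and Theorem 4, each of its components has modulus at most $Cn^4u\,d^{-\nu}\|q\|$. Passing to Euclidean norms costs a factor $n$.

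(ii) If $t_0<\mu$, the first pivot is negative and is computed with the correct sign. Otherwise let $m+1$ be the largest order for which $T_{m+1}-\mu I$ is positive definite. We apply case (iii) of Theorem 4 to $T-\mu'I$ with $d=d_1(\mu)/2$. It shows that $\tilde E_0,\dots,\tilde E_m$ are positive.

If $m+1<n$, then $T_{m+2}-\mu'I$ has an eigenvalue that is at most $-d$. By (10) this matrix differs from $\hat T_{m+2}$ by at most $d/2$ in norm, so $\tilde E_{m+1}<0$. If $m+1=n$, then $d_1(\mu)=d(\mu)$, and (14) follows as in (i).

The measure bounds follow by counting the excluded intervals. ∎

Let $\omega_1$ be the minimum eigenvalue of $T_{n-1}$. Part (ii) covers the test used in [6] and [12] to decide between $\mu<\lambda_1$, $\lambda_1<\mu<\omega_1$ and $\mu>\omega_1$.

Part (i) shows why instability at shifts above $\omega_1$ is rarely seen. Take any interval of length $\ell$ in $[-1/2,1/2]$ and any $\kappa\in(0,1)$. All but a fraction $\kappa$ of its points satisfy $d(\mu)\ge\kappa\ell/(2n^2)$. If this number is at least $\Delta_\nu$, the relative residual at these points is at most $n^{O(1)}(\kappa\ell)^{-\nu}u$, whatever the matrix $T$.

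## 5 An implementable bisection method

The excluded shifts are not known in advance. They can be avoided by a random choice, a device familiar from spectral divide and conquer methods (cf. [1]), and Theorem 3 tells us whether a given run can be trusted.

To enclose $\lambda_i$, choose $\nu=1/2$ if $i=1$, and otherwise choose $\nu$ as in Theorem 5 (i). Start with $[\lambda_-,\lambda_+]=[-1/4,1/4]$. While $\ell:=\lambda_+-\lambda_->12n^2\Delta_\nu$, carry out the following steps.

(i) Draw $\mu$ uniformly from the middle third of $[\lambda_-,\lambda_+]$ and apply Durbin's algorithm to $T-\mu I$.

(ii) If $i>1$, put $\beta=\beta_{n-1}$, with $\beta=\infty$ if a pivot vanishes. If $i=1$, stop the recursion at the first nonpositive pivot and put $\beta=\beta_m^+$, where $\tilde E_0,\dots,\tilde E_m$ are the positive pivots found.

(iii) If $n\beta+u>\ell/6$, discard the run. Otherwise set $\lambda_+:=\mu+\ell/6$ if at least $i$ nonpositive pivots were found, and $\lambda_-:=\mu-\ell/6$ if not.

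We regard the choice of $\mu$ and the updating of the endpoints as exact. The number $\beta$ is a sum of positive terms, and the constants 30 and 10 in its definition leave room for the errors in its evaluation.

**Theorem 6:** *Let $T$ be any real symmetric Toeplitz matrix with $\|T\|_2\le1/4$. The interval $[\lambda_-,\lambda_+]$ always contains $\lambda_i$. The method ends with an interval of length at most $12n^2\Delta_\nu$ after an expected number of $O(\log(1/u))$ runs, each costing $O(n^2)$ operations.*

**Proof:** Consider an accepted run in which $j$ pivots were computed. By Theorem 3 they have the signs of the exact pivots of a matrix $\hat T_j$ with

$$
\|\hat T_j-(T_j-\mu I)\|_2\le n\beta+u\le\ell/6 .
$$

For $i>1$ we have $j=n$, and Weyl's inequality justifies step (iii). The same holds for $i=1$ if all pivots are positive. If $i=1$ and the last pivot is nonpositive, then $\lambda_1\le\lambda_1(T_j)\le\mu+\ell/6$.

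Put $d_0=\ell/(12n^2)\ge\Delta_\nu$. The shifts with $d(\mu)<d_0$ have measure at most $\ell/6$, so $d(\mu)\ge d_0$ with probability at least $1/2$. In that event Theorem 4, applied with $d=d_0/2$ as in the proof of Theorem 5, gives $n\beta+u\le d_0$, and the run is accepted. Every accepted run multiplies $\ell$ by at most $5/6$. ∎

An error of at most $\varepsilon\|T\|_2$ is thus guaranteed with a mantissa of $(1+\nu)\log_2(1/\varepsilon)+O(\log n)$ bits. No look-ahead is used, and multiple or clustered eigenvalues are allowed.

For a well separated eigenvalue, a projection onto the computed vector recovers the lost digits.

**Corollary 7:** *Let $\lambda$ be a simple eigenvalue of $T$ at distance $g$ from the rest of the spectrum, and let its unit eigenvector $x$ have first component $x_1\ne0$. Under either set of hypotheses that gives (14) in Theorem 5,*

$$
\Big|\frac{q^TTq}{q^Tq}-\lambda\Big|\le C\,\frac{(\mu-\lambda)^2}{g\,x_1^2}.
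$$

**Proof:** Since $|\mu-\lambda|\ge d(\mu)\ge\Delta_\nu$, the residual in (14) has norm at most $C|\mu-\lambda|\,\|q\|_2$. Taking its inner product with $x$ gives $|\tilde E_{n-1}x_1|\le C|\mu-\lambda|\,\|q\|_2$. Hence

$$
\|(T-\lambda I)q\|_2\le C|\mu-\lambda|\,\|q\|_2/|x_1| .
$$

Expansion in eigenvectors gives $|q^T(T-\lambda I)q|\le\|(T-\lambda I)q\|_2^2/g$, and the assertion follows. ∎

For small $u$ there are admissible shifts within $O(n^2\Delta_\nu)$ of $\lambda$. For $\lambda_1$, and for every such eigenvalue in fused arithmetic, the error is then $n^{O(1)}u/(gx_1^2)$. The Rayleigh quotient has to be formed with $T$ itself: the first example below shows that the output of the recursion need not contain this information.

## 6 Examples attaining the exponents

We call a count *wrong* if it differs from the number of eigenvalues below the shift, or if a computed pivot vanishes. The examples are given in a convenient normalization. Adding a multiple of $I$, and moving the shifts accordingly, makes them positive definite. Scaling by a power of two then brings them into the setting of Section 4.

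In the first two theorems the arithmetic is binary with $p$ digits and rounding to nearest, $u=2^{-p}$, and $p$ is sufficiently large.

**Theorem 8:** *In either arithmetic there is a symmetric Toeplitz matrix of order 3, with floating point entries of modulus at most 1, whose count is wrong on a set of shifts of measure at least $\sqrt u/8$.*

**Proof:** Let $h$ be the power of two in $(\sqrt u/8,\sqrt u/4]$. Consider the two matrices with first row $(0,1,\sigma)$, $\sigma=\pm h$, and the shifts $\mu=-s$ with $0<|s|<h$.

The entry $\sigma$ enters the computation only through $\gamma_2=\sigma+k_1$. Since $|\tilde k_1|\ge1/h$, this sum is rounded to $\tilde k_1$. The two runs are therefore identical.

Each matrix has the eigenvalue $-\sigma$, with eigenvector $(1,0,-1)^T$, and two eigenvalues close to $\pm\sqrt2$. So the true counts differ, and at each of these shifts one of the two runs is wrong. For one of the matrices this happens on a set of measure at least $h$. ∎

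In this example the exact coefficient $k_2=-(1-\sigma s)/(1-s^2)$ rounds to $-1$ for both signs of $\sigma$, and $k_1$ does not depend on $\sigma$. Hence even correctly rounded reflection coefficients cannot give a count with an exponent better than $1/2$.

**Theorem 9:** *In ordinary arithmetic there is a symmetric Toeplitz matrix of order 6, with floating point entries of modulus at most 1, whose count is wrong on a set of shifts of measure at least $u^{1/3}/C$.*

**Proof:** Let $h$ be the largest power of two with $h^3\le cu$, where the absolute constant $c\in(0,1)$ will be fixed at the end. Consider the first row

$$
(0,\ 1,\ 0,\ -1,\ 1,\ \tfrac12+\sigma)
$$

with small $\sigma$, and the shifts $\mu=-s$ with $5h/4\le s\le7h/4$. As $u\to0$, both $s^4/u$ and $u/s^2$ tend to zero. For small $u$ the constants in the $O$-terms below do not depend on $c$.

*The first two steps.* We have $\tilde k_1=-x$ with $x=(1+O(u))/s$, and $\tilde E_1=-x(1-s^2+O(u))$. Since $\tilde\gamma_2=-x$,

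$$
\tilde k_2=-(1+y),\qquad y=s^2+O(u).
$$

The floating point numbers in $[1,2)$ have spacing $2u$, so $y=2um$ with an integer $m$. As $y^2<u$, the square of $\tilde k_2$ is rounded to $1+2y$. Thus $\tilde E_2=2xy(1+O(s^2))$.

Let $\rho$ be the error made in rounding the product $\tilde k_1\tilde k_2=x+xy$. The subsequent subtraction of $x$ is exact, and so

$$
\tilde a_2=\big(1,\ xy(1+\epsilon),\ -1-y\big),\qquad\epsilon:=\frac\rho{xy}=O(u/s^2).
$$

*The remaining steps.* From here on the rounding errors are absorbed by the $O$-terms. We get $\tilde\gamma_3=-2+O(s^2)$ and $K:=\tilde k_3=(1+O(s^2))/(xy)$, which is of order $1/s$. Then

$$
\tilde a_3=\big(1,\ -K+O(s),\ \epsilon+O(s^2),\ K\big),\qquad\tilde E_3=-2K+O(s).
$$

Next $\tilde\gamma_4=1+2K+O(s)$ and $\tilde k_4=1+1/(2K)+O(s^2)$, whence

$$
\tilde a_4=\big(1,\ \tfrac12,\ 2\epsilon,\ -\tfrac12,\ 1\big)+O(s),\qquad\tilde E_4=2+O(s).
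$$

Finally $\tilde\gamma_5=2+\sigma-2\epsilon+O(s)$. So the first five pivots have the signs $+,-,+,-,+$, and the last one has the sign of

$$
2\epsilon-\sigma+O(s). \tag{15}
$$

The formulas for $E_2$, $a_2$ and the later steps also describe the exact run, with $y=s^2/(1-s^2)$ and $\epsilon=0$.

Let $C_1h$ bound the $O$-term in (15) for both runs, and let $\tau$ be the power of two in $(C_1h,2C_1h]$. The two matrices with $\sigma=\pm\tau$ have floating point entries, and their true counts differ. The number $\epsilon$ does not depend on $\sigma$. Whenever $|\epsilon|\ge\tau$, the two computed counts agree, and one of them is wrong.

*The size of $\epsilon$.* Both $x$ and $x+xy$ lie in $(1/(2h),1/h)$, where the floating point numbers have spacing $u/h$. Hence

$$
|\rho|=\frac uh\operatorname{dist}(2hxm,\mathbb Z),\qquad 2hxm=\frac{2hm}s+O(h^2),\qquad m=\frac{s^2}{2u}+O(1).
$$

There are $O(h^2/u)$ possible values of $m$. Each of them can occur only for $s$ in an interval of length $O(u/h)$. On that interval the function $s\mapsto2hm/s$ is monotone, with derivative of exact order $h/u$. It therefore comes close to only $O(1)$ integers, and for small $\kappa>0$ it is within $2\kappa$ of an integer on a set of measure $O(\kappa u/h)$.

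The union of these sets has measure $O(\kappa h)$. We fix an absolute constant $\kappa$ for which this is at most $h/4$. The remaining values of $s$ have measure at least $h/4$. For them, if $u$ is small,

$$
|\rho|\ge\frac{\kappa u}h,\qquad|\epsilon|\ge\frac{\kappa u}{2h^2}\ge\frac{\kappa h}{2c}.
$$

With $c\le\kappa/(4C_1)$ we get $|\epsilon|\ge\tau$. So one of the two matrices has a wrong count on a set of measure at least $h/8$. ∎

In both examples the leading submatrices have a bounded number of eigenvalues. Hence some of the wrong shifts satisfy $d(\mu)\ge u^{1/2}/C$ and $d(\mu)\ge u^{1/3}/C$, respectively. The exponents in Theorem 5 (i) are therefore sharp both for the distance and for the measure.

The last example concerns the standard model. We choose a rounding error within its permitted range, and we do not claim that rounding to nearest produces it.

**Theorem 10:** *Let $\theta>2/3$. For every sufficiently small $u$ there are a number $h\ge u^\theta$ and a symmetric Toeplitz matrix $T$ of order $n=O_\theta(\log(1/u))$, with entries in $[0,1]$ and $\lambda_1=0$, with the following property. For each $\mu\in[-2h,-h]$, a suitable relative error of at most $u$ in a single multiplication, all other operations being exact, produces a nonpositive pivot for the positive definite matrix $T-\mu I$.*

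**Proof:** *The matrix.* Choose $\zeta\in(0,1/8)$ with $\theta(3/2-2\zeta)>1$. The geometric mean $G$ of the function $v(\varphi)=1-\sin^{2Q}(\varphi/2)$ over $[0,2\pi]$ tends to 1 as the integer $Q$ grows. Fix $Q$ such that $G\ge4^{-2\zeta}$.

Let $r$ be the smallest integer for which $h:=4^{-r}$ satisfies $h^{3/2-2\zeta}\le u$. Then $h\ge u^\theta$ for small $u$. Put $N=Qr$, $M=2N+2$ and $n=M+1$. The Fourier coefficients $w_i$ of $v^r$ satisfy $|w_i|\le1$ and vanish for $|i|>N$. For $0\le i\le M$ define

$$
t_i:=\frac{2+w_i+w_{M-i}}8=\frac14+\frac1{8M}\sum_{l=0}^{M-1}v\Big(\frac{2\pi l}M\Big)^r\cos\frac{2\pi li}M .
$$

The second expression shows that $T$ is positive semidefinite. The first shows that $1/8\le t_i\le3/8$ and $t_{M-i}=t_i$. In particular $t_M=t_0$, and so $\lambda_1=0$.

*A step with large terms.* Fix $s\in[h,2h]$, and let $a_j,k_j,E_j$ refer to the exact run for $T+sI$. On polynomials $f$ of degree at most $N$, the quadratic form of this matrix is

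$$
\frac{f(1)^2}4+\frac1{16\pi}\int_0^{2\pi}|f(e^{\mathrm i\varphi})|^2v(\varphi)^r\,d\varphi+s\|f\|_2^2 .
$$

Taking $f=a_j$, and using $a_j(0)=1$ and Jensen's inequality, we get $E_j\ge G^r/8\ge h^{2\zeta}/8$ for $j\le N$.

For $f=((1-z)/2)^N$ we have $f(1)=0$, $|f|^2v^r=((1-v)v)^r\le h$ and $\|f\|_2^2\ge1/(N+1)$. Hence the minimum eigenvalue of $T_{N+1}+sI$ is at most $3Nh$. By (3), $\sum_{j\le N}\|a_j\|^2/E_j\ge1/(3Nh)$. So for some $J\le N$

$$
\|a_J\|\ge h^{\zeta-1/2}/(7N),
$$

which exceeds 3 for small $u$.

Now $\|a_0\|=1$, $\|a_{j+1}\|\le(1+|k_{j+1}|)\|a_j\|$ and $|k_{j+1}|<1$. Since $(1+1/N)^N<3$, there is a last index $j<J$ with $|k_{j+1}|\ge1/N$, and it satisfies $\|a_j\|\ge\|a_J\|/6$. One of the products in the inner product $\gamma_{j+1}$ then has modulus at least $h^{\zeta-1/2}/(CN^2)$.

As $u\ge h^{3/2-2\zeta}$, this modulus times $u$ exceeds $8Nh$ for small $u$. A permitted error in this one product can therefore produce

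$$
\eta_j=\eta:=8Nh\operatorname{sign}k_{j+1}.
$$

*The effect of the error.* Suppose that all computed pivots are positive, so that $\hat T$ is positive definite. All other local errors vanish. Thus $U$ is the identity, $\hat b_j=b_j$ and $\hat E_j=E_j$, and (8) reads

$$
\hat t_{i+1}-t_{i+1}=-\eta\,\langle z^i,b_j\rangle/E_j .
$$

By the Cauchy-Schwarz inequality these differences have modulus at most $|\eta|E_j^{-1/2}$. Because $t_{M-1-l}=t_{l+1}$, the number $\langle z^{M-1},b_j\rangle$ then differs from $\gamma_{j+1}=-k_{j+1}E_j$ by at most $\|a_j\|\,|\eta|E_j^{-1/2}$. Also $E_j\ge h\|a_j\|^2/n$, since $T+sI\ge hI$. Consequently, for small $u$,

$$
\hat t_M-t_M\ \ge\ \eta k_{j+1}-\eta^2\|a_j\|E_j^{-3/2}\ \ge\ 8h-CN^{5/2}h^{3/2-2\zeta}\ \ge\ 7h .
$$

Thus $\hat t_M>t_0+s=\hat t_0$. A positive definite Toeplitz matrix cannot have an entry larger than its diagonal, so we have a contradiction. ∎

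Both $n$ and $\|T\|_2$ grow only logarithmically in $1/u$ here. Within the standard model, Theorem 5 (ii) therefore fails for every exponent larger than $2/3$, whatever power of $n$ is allowed.

## 7 Concluding remarks

Durbin's algorithm yields guaranteed enclosures for all eigenvalues of every real symmetric Toeplitz matrix. Apart from $O(\log n)$ digits, its count resolves two thirds of the working digits of the minimum eigenvalue, measured against $\|T\|_2$. For the other eigenvalues it resolves one third in the worst case, and one half if fused multiply-add or the rearrangement (5) is used. The latter change is therefore advisable in any method that uses indefinite shifts.

We have not tried to optimize the powers of $n$. They are too large to certify the biggest experiments of [12] in advance, so for a given run the computable bounds of Theorem 3 should be used. We have not analysed the divided differences from which the projected matrices in [12] are assembled, nor the rounding errors of superfast solvers. Whether the exponent $2/3$ is attained under rounding to nearest remains open.
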